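\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}

\title{Time-Scale Invariance and Spike Counting\\ in a Leaky Neural Circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks of leaky integrate-and-fire neurons in discrete time, with arbitrary real weights and exact real potentials. A single such neuron can recognize an undecidable language. We prove that this power disappears on time-scale invariant tasks, whose answer is unchanged by inserting pauses or by prolonging letters. If all leak factors are rational and less than $1$, and the answer is due a constant time after the input ends, then a time-scale invariant language can be recognized if and only if it is regular.

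We also nearly determine the cost of counting up to $T$ spikes, when the count may be reported by the time of a spike. Memoryless networks need $\Omega(\log T)$ neurons. With any fixed leak factor in $(0,1)$ available, $O(\log\log T)$ neurons and synapses suffice. For any fixed finite set of rational leak factors below $1$ and polynomial readout time, $\Omega(\log\log T/\log\log\log T)$ neurons and synapses in total are necessary, whatever the weights.
\end{abstract}

\section{Introduction}
A neuron forgets its input within a fraction of a second, while a brain follows signals that last far longer. Lynch and Wang \cite{LW19} studied this tension for memoryless neurons, which see only the previous time step. They considered measuring the length of a burst, a model of temporal coding, and counting spikes, a model of rate coding. Both tasks take $\Theta(\log T)$ neurons on inputs of length $T$. Among the directions they left open are two that we treat together. The first is what changes when information can be kept in membrane potentials. The second is the role of \emph{time-scale invariance}: a spoken word is the same word at any speed.

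The standard model with persistent potentials is the leaky integrate-and-fire neuron, whose potential is multiplied by a factor $\gamma<1$ at each step. If potentials are exact, the leak need not destroy any information. For $\gamma=1/2$, the binary digits of one potential record the entire input. The usual limitations of analog networks assume noise or finite precision \cite{Cas96,MO98}, so they do not apply.

We show that invariance in time has the same effect as noise. A network with rational leaks that answers in constant time can solve a time-scale invariant task only if a finite automaton can. In particular, no choice of real weights lets such a network decide which of two inputs has fired more often. The leak does still help. A memoryless network of size $S$ has at most $2^S$ firing patterns, while a leaky one can count to $2^{2^{\Omega(S)}}$. We prove that it cannot count beyond $2^{2^{O(S\log S)}}$.

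Section~\ref{sec:model} gives the model, Section~\ref{sec:problem} the tasks, and Section~\ref{sec:main} the results.

\subsection{Model}\label{sec:model}
A network has input neurons, whose firing is given, and finitely many other neurons. Each of the latter, say $z$, has a leak $\gamma_z\in[0,1)$, a set $P_z$ of presynaptic neurons, real weights $w_{yz}$, a real bias $b_z$ and a real initial potential $v_z^{(0)}$. It evolves by
\[
z^{(t)}=\Theta\big(v_z^{(t)}\big),\qquad
v_z^{(t+1)}=\gamma_zv_z^{(t)}+\sum_{y\in P_z}w_{yz}y^{(t)}-b_z,
\]
where $\Theta(v)$ is $1$ for $v>0$ and $0$ otherwise. A nonzero firing threshold can be absorbed into the bias, and reset by subtraction is a negative weight $w_{zz}$. We also allow \emph{reset neurons}, for which the term $\gamma_zv_z^{(t)}$ is dropped whenever $z^{(t)}=1$. A neuron is \emph{leaky} if $\gamma_z>0$ and \emph{memoryless} if $\gamma_z=0$. The memoryless case is the model of \cite{LW19}.

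Put $m_z=|P_z|+1$. We write the last two terms of the update as $w_z\cdot\xi_z^{(t)}$, where $\xi_z^{(t)}\in\{0,1\}^{m_z}$ lists the presynaptic spikes and a constant $1$. The \emph{size} of the network is $S=\sum_zm_z$, the number of non-input neurons plus the number of synapses. We assume $S\ge2$. Logarithms are binary.

A \emph{letter} is a firing pattern of the input neurons, and a \emph{state} is a vector of potentials. A word $u$, read at one letter per step, takes a state $\sigma$ to a state $\sigma u$. The \emph{raster} of $\sigma$ on $u$ lists the spikes of all neurons at times $0,\dots,|u|-1$ of this run. Two states \emph{agree on $u$} if their rasters on $u$ are equal. In that case, reading $u$ multiplies the difference of their potentials at $z$ by $\gamma_z^{|u|}$, or by $0$ if $z$ is reset on the way.

\subsection{Problem Statement}\label{sec:problem}
\subsubsection{Time-Scale Invariant Recognition}
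Fix an alphabet $\Sigma$ of letters, an output neuron $y$, and a letter $\#$, which may be silence or a special end marker. A network with initial state $\sigma_0$ \emph{recognizes} $L\subseteq\Sigma^*$ \emph{in time $t'$} if, for every $u\in\Sigma^*$, neuron $y$ fires in the state $\sigma_0u\#^{t'}$ exactly when $u\in L$. Here $t'$ does not depend on $u$.

We call $L$ \emph{time-scale invariant} if it has at least one of the following properties.
\begin{itemize}
\item \emph{Pause invariance:} there is $e\in\Sigma$ such that $ueu'\in L\iff uu'\in L$ for all words $u,u'$.
\item \emph{Stretch invariance:} $uaau'\in L\iff uau'\in L$ for all $a\in\Sigma$ and all words $u,u'$.
\end{itemize}
In both cases the speed may vary within a word.

\subsubsection{Spikes Counting}
Let there be one input neuron $x$, silent from time $T$ on. Following \cite{LW19}, Total Spikes Counting, TSC($T$), asks for the number of spikes of $x$. First Consecutive Spikes Counting, FCSC($T$), asks for the length of its first block of consecutive spikes. We say that a network solves such a problem \emph{with readout time $t'$} if its spikes at times $T,\dots,T+t'-1$ determine the answer.

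In \cite{LW19} the answer must be a static firing pattern, which by itself forces $\log T$ neurons. Our definition also allows the answer to be a spike time. Memoryless networks still need $\log T$ neurons, because their firing pattern at time $T$ determines their future.

\subsection{Main Theorems}\label{sec:main}
Throughout, $\Gamma$ is a finite set of rational numbers in $[0,1)$ that contains $0$. Constants in the impossibility results depend only on $\Gamma$, and never on the weights.

\begin{theorem}\label{thm:regular}
Suppose that a network of size $S$ with leaks in $\Gamma$ recognizes a time-scale invariant language $L$ in time $t'$. Then $L$ is regular, and its minimal deterministic automaton has at most
\[
(t'+2)^{O(S^2)}\cdot 2^{2^{O(S\log S)}}
\]
states.
\end{theorem}

Conversely, memoryless neurons recognize every regular language in time $1$, using one neuron for each pair of an automaton state and a letter \cite{Min67}. So Theorem~\ref{thm:regular} is an exact characterization. Its double exponential is necessary.

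\begin{theorem}\label{thm:upper}
Fix any real $\gamma\in(0,1)$. For every $T>16$ there are networks with leaks in $\{0,\gamma\}$ that
\begin{enumerate}
\item recognize in time $1$ the inputs with at least $T$ spikes, with size $O(\log\log T)$;
\item solve TSC($T$) with readout time $O(T)$ and size $O(\log\log T)$;
\item solve FCSC($T$) with readout time $O(T)$ and size $O(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Every network with leaks in $\Gamma$ that solves TSC($T$) with readout time polynomial in $T$ has size $\Omega(\log\log T/\log\log\log T)$.
\end{theorem}

Thus the two tasks, which cost the same for memoryless neurons, have different costs for leaky ones.

Theorem~\ref{thm:regular} fails without invariance. One neuron with leak $1/2$ can hold the potential $\sum_{k<t}2^{-k}x^{(t-1-k)}-\theta$. Different $\theta\in(0,2)$ give different languages, so some are undecidable; compare \cite{Rab63,Sim19}. The theorem also fails if the leak $1$ is allowed, since one such neuron can compare the spike counts of two inputs.

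\section{Total Spikes Counting}
We first build a network of constant size that counts modulo $P$, provided its input spikes are about $P$ steps apart. Its output spikes are then about $P^2$ steps apart, so a cascade squares the modulus at every level. Each Boolean update below is a conjunction of literals, or the disjunction of a literal with such a conjunction. It is therefore computed by one memoryless neuron, which is initially silent.

\subsection{First Stage: Divider Network}
Let $P\ge2$ and $\theta=\gamma^{P-3/2}$. An \emph{oscillator} is a neuron with leak $\gamma$, bias $-(1-\gamma)\theta$ and self-weight $\gamma^P-1$. It is in \emph{phase} $i\in\{0,\dots,P-1\}$ if its potential is $\theta-\gamma^i$. The update rule shows that the phase advances by $1$ modulo $P$ at every step, and that the neuron fires exactly in phase $P-1$. A spike of weight $\gamma-1$ received in phase $0$ keeps it in phase $0$ for one more step.

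The divider has an input $x$, two oscillators $a$ and $r$, and five memoryless neurons:
\begin{gather*}
g^{(t+1)}=x^{(t)}\vee\big(g^{(t)}\wedge\neg a^{(t)}\big),\qquad
s^{(t+1)}=g^{(t)}\wedge a^{(t)},\qquad
\bar r^{(t+1)}=r^{(t)},\\
c^{(t+1)}=g^{(t)}\wedge a^{(t)}\wedge\bar r^{(t)},\qquad
\hat c^{(t+1)}=g^{(t)}\wedge a^{(t)}\wedge r^{(t)}.
\end{gather*}
Finally, $w_{sa}=\gamma-1$. The count is stored in the lag of $a$ behind $r$.

\begin{lemma}\label{lem:divider}
For every $i_0$, the initial phases can be chosen so that the following holds whenever the spikes of $x$ are at least $P+2$ steps apart. Neuron $c$ responds to the $i$th input spike if and only if $i\equiv i_0\pmod P$, and $\hat c$ responds if and only if $i\equiv i_0-1\pmod P$. A response is one spike, between $2$ and $P+2$ steps later, and these two neurons fire at no other time.
\end{lemma}
\begin{proof}
An input spike turns $g$ on until the next spike of $a$, which comes between $1$ and $P+1$ steps after the input. Say that the input is \emph{served} at that time. By the spacing assumption, every input is served exactly once, before the next one arrives.

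After a service, $s$ fires while $a$ is in phase $0$. This increases the lag of $a$ behind $r$ by $1$ modulo $P$, and nothing else changes the lag. Choose the initial phases so that the lag at the $i$th service is $i-i_0+1$. Neuron $c$ fires just after the services with lag $1$, and $\hat c$ just after those with lag $0$.
\end{proof}

\subsection{Second Stage: Cascade}
Let $M_0=16$, $P_j=M_{j-1}/4$ and $M_j=M_{j-1}P_j$, so that $M_j=4^{2^j+1}$. Let $J$ be least with $M_J\ge T$. Then $J=O(\log\log T)$ and $M_{J-1}<T$.

Number the spikes of $x$ by $1,2,\dots$. A finite automaton provides a neuron $c_0$ that fires one step after each spike whose number is $T$ modulo $16$. For $1\le j\le J$, attach a divider with period $P_j$, input $c_{j-1}$ and outputs $c_j,\hat c_j$.

\begin{lemma}\label{lem:cascade}
The initial phases can be chosen so that, for $1\le j\le J$, neuron $c_j$ responds exactly to the spikes of $x$ numbered $T$ modulo $M_j$, and $\hat c_j$ exactly to those numbered $T-M_{j-1}$ modulo $M_j$. Each response is delayed by at least $3$ and at most $M_{j-1}/2$ steps.
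\end{lemma}
\begin{proof}
By induction, $c_{j-1}$ has delay at most $M_{j-1}/8$. Its spikes are therefore at least $7M_{j-1}/8\ge P_j+2$ steps apart, and Lemma~\ref{lem:divider} applies. The new delay is at most $M_{j-1}/8+P_j+2\le M_{j-1}/2\le M_j/8$.
\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Part (1):} Add latches $h_1,\dots,h_J$ and the output $y$, reading $h_{J+1}$ as the constant $1$:
\[
h_j^{(t+1)}=h_j^{(t)}\vee\big(\hat c_j^{(t)}\wedge h_{j+1}^{(t)}\big),\qquad
y^{(t+1)}=y^{(t)}\vee\big(c_0^{(t)}\wedge h_1^{(t)}\big).
\]
Let $t_i$ be the time of spike $i$. We claim that $h_j$ is turned on by the response of $\hat c_j$ to spike $T-M_{j-1}$. For $j=J$, this is the first response of $\hat c_J$.

For $j<J$, put $t=t_{T-M_j}$. By downward induction, $h_{j+1}$ turns on after time $t$ and by time $t+M_j/2+1$. The responses of $\hat c_j$ to spikes numbered at most $T-M_j-M_{j-1}$ occur before $t$. Its response to spike $T-M_{j-1}$ occurs after $t+3M_j/4$. This proves the claim.

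In particular, $h_1$ turns on between times $t_{T-16}+4$ and $t_{T-16}+9$. Hence $y$ fires exactly from time $t_T+2$ on, and never fires if there are fewer than $T$ spikes. With silence as $\#$, this is recognition in time $1$. The size is $O(J)$.

\textbf{Part (2):} A leaky neuron with potential $\gamma^{T-1/2}-\gamma^t$ fires exactly from time $T$ on. Feed its disjunction with $x$ into the network of part (1) for $T+1$ spikes. If $x$ has $\ell$ spikes, then $y$ first fires at time $2T+3-\ell$.

\textbf{Part (3):} A finite automaton emits one pulse when the first block starts and another when it ends. Each pulse is sent with weight $-1$ to its own leaky neuron, which rests at potential $\gamma^{T+1/2}$. That neuron falls silent for exactly $T+1$ steps. The distance between the times at which the two neurons resume firing is the length of the block. If there is no block, neither falls silent.
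\end{proof}

\section{Translating Potentials into Spikes}\label{sec:read}
From now on all leaks lie in $\Gamma$. When a leaky neuron $z$ is understood, we drop the subscript and write $\gamma=p/q$ in lowest terms. Fix an integer $h\ge1$ with $\gamma^h\le1/2$ for all $\gamma\in\Gamma$.

This section shows that little of what is stored in the potentials can be turned into spikes. The reason is that a few real numbers have small integer combinations of only a few orders of magnitude. The next lemma is a version of an observation of Goemans; see \cite{Rad98}.

\begin{lemma}\label{lem:chain}
Let $\varepsilon_1,\dots,\varepsilon_M>0$ be integer combinations of $m$ fixed reals, with coefficients of absolute value at most $H$. If $\varepsilon_{i+1}\le\varepsilon_i/B$ for all $i$, where $B\ge2$ is an integer, then $B^M\le(2MBH)^m$.
\end{lemma}
\begin{proof}
The $B^M$ sums $\sum_in_i\varepsilon_i$ with $n_i\in\{0,\dots,B-1\}$ are distinct. Each is an integer combination of the $m$ reals with coefficients of absolute value at most $M(B-1)H$.
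\end{proof}

\begin{lemma}\label{lem:rasters}
There is a constant $C_0$ such that, on any word of length $T\ge2$, all states together produce at most $T^{C_0S}$ rasters.
\end{lemma}
\begin{proof}
We may assume that $T$ is a power of $2$. For each run and each neuron $z$, we give a description of $O(m_z\log T)$ bits from which $z^{(t)}$ can be computed once $\xi_z^{(0)},\dots,\xi_z^{(t-1)}$ are known. By induction on $t$, these descriptions together determine the raster.

For a memoryless neuron, record $z^{(0)}$. For a reset neuron, record the time of its first spike, if any; after that time its potential is known. Now let $z$ be any other neuron. Put $I_0=(-\infty,0]$ and $I_1=(0,\infty)$, and define
\[
K_0=\R,\qquad K_{t+1}=\gamma\big(K_t\cap I_{z^{(t)}}\big)+w\cdot\xi^{(t)}.
\]
The interval $K_t$ contains $v^{(t)}$ and has positive length, and $|K_{t+1}|\le\gamma|K_t|$. Call $t$ \emph{open} if $K_t$ meets both $I_0$ and $I_1$. At all other times, $K_t$ determines $z^{(t)}$.

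Consider the dyadic subintervals of $[0,T)$, which we call windows. A window is \emph{mixed} if it contains an open time at which $z$ fires and an open time at which $z$ is silent. Traverse the binary tree of windows from the root. At a mixed window, write ``mixed'' and visit both halves. At any other window, write the common value of $z$ at its open times, or $0$ if there are none. This is the required description, and it has at most $2M+1$ symbols if there are $M$ mixed windows.

It remains to bound $M$. If $[t,t+d)$ is mixed, then each endpoint of $K_{t+d}$ is the image of the point $0$ from some time in the window. Hence
\[
|K_{t+d}|=\Big|\sum_{k<d}\gamma^k\,w\cdot\eta_k\Big|\qquad\text{for some }\eta_k\in\{0,1\}^m.
\]
This is an integer combination of the entries of $q^{-d}w$, with coefficients at most $dq^d\le q^{2d}$. Take every $h$th mixed window of length $d$, starting with the first, and suppose this gives $M_d\ge1$ windows. The lengths at their ends decrease by a factor of at least $2^d$ each time. Lemma~\ref{lem:chain} and $M_d\le T$ give
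\[
M_d\le m(2+2\log q)+\frac{m\log T}{d}.
\]
Summing $hM_d$ over $d=1,2,4,\dots,T$ gives $M=O(m\log T)$.
\end{proof}

A real number $c$ \emph{separates} $v$ and $v'$ if $\min(v,v')\le c<\max(v,v')$. The \emph{cut points} of a leaky neuron $z$ in a run of length $T$ are the numbers
\[
-\sum_{s<t}\gamma^{-s-1}\,w\cdot\xi^{(s)},\qquad 0\le t<T.
\]
The only cut point of a memoryless neuron is $0$.

\begin{lemma}\label{lem:cut}
If $\sigma$ and $\sigma'$ disagree on $u$, then their potentials at some neuron $z$ are separated by a cut point of $z$ in the run of $\sigma$ on $u$.
\end{lemma}
\begin{proof}
Let the rasters first differ at time $t$ and neuron $z$. If $t=0$, use the cut point $0$. Otherwise $z$ is leaky and has not been reset. In both runs, $v^{(t)}=\gamma^t(v^{(0)}-c)$ for the same cut point $c$, and exactly one of these two values is positive.
\end{proof}

The next lemma says that a suitable pause makes two states indistinguishable by all short words at once.

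\begin{lemma}\label{lem:pause}
There is an integer $C_1\ge2$ with the following property. Let $e$ be a letter and let $D\ge S$ be an integer. Any list of $D^{C_1S^2}$ states has two entries that, for some $k$ with $D^2\le k\le D^{C_1S}$, agree on $e^kf$ for every word $f$ of length at most $D$.
\end{lemma}
\begin{proof}
For leaky $z$, let $Y_z$ be the finite set of its cut points in all runs of length $D$. Let $E_z$ be the set of positive differences of points of $Y_z$. These are integer combinations of the entries of $p^{-D}w$, with coefficients at most $q^{2D}$. By Lemma~\ref{lem:chain}, a sequence in $E_z$ in which each term is at most half the previous one has length at most some $M=O(SD)$. Choosing such a sequence greedily covers $E_z$ by at most $M$ intervals of the form $(\varepsilon/2,\varepsilon]$.

Let $G=(2M+2)^S+1$ and $k_1=D^2+3hG^2SM=D^{O(S)}$. If $C_1$ is large, Lemma~\ref{lem:rasters} gives $G$ entries of the list that agree on $e^{k_1}$. Call $k\le k_1$ \emph{bad} if, after $e^k$, the potentials of two of them at some leaky $z$ are at a distance lying in $[\varepsilon,2\varepsilon]$ for some $\varepsilon\in E_z$. Every step multiplies such a distance by $\gamma_z$ or by $0$. So each pair and neuron accounts for at most $3hM$ bad values, and some $k\in[D^2,k_1]$ is not bad.

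Fix this $k$ and a leaky $z$. Suppose that $x_1<\dots<x_r$ are among the $G$ potentials at $z$ after $e^k$, and that $c_i\in Y_z$ separates $x_i$ and $x_{i+1}$ for each $i<r$. For $1\le i<r/2$, put $\varepsilon_i=c_{r-i}-c_i\in E_z$. Then $\varepsilon_i\le x_{r-i+1}-x_i$. Since $k$ is not bad, we get
\[
2\varepsilon_i<x_{r-i+1}-x_i\le\varepsilon_{i-1}\qquad(2\le i<r/2).
\]
Hence $r\le2M+2$. In other words, the $G$ potentials occupy at most $2M+2$ of the intervals into which $Y_z$ divides the line.

By the choice of $G$, two entries occupy the same interval at every leaky neuron. Their potentials at memoryless neurons are equal, since $k\ge1$. Lemma~\ref{lem:cut} finishes the proof.
\end{proof}

\section{Size Lower Bound for Counting}\label{sec:lower}
We now prove that a small network loses track of its position in a long word, if that word is played at a suitably uneven speed.

Fix a state $\sigma_0$, a word $u=u_1\cdots u_T$ and a letter $e$. A \emph{schedule} is a binary string $\alpha$ of length at most $T$. It spells the word $[\alpha]$ obtained by replacing its $i$th $1$ by $u_i$ and every $0$ by $e$. Write $\sigma(\alpha)=\sigma_0[\alpha]$, and let $v_z(\alpha)$ be the potential of $z$ in this state.

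\begin{theorem}\label{thm:core}
There is a constant $C$ with the following property. Let $T\ge2^{2^{CS\log S}}$, and fix at most $T+1$ \emph{test words}, each of length at most $T^{\log T}$. Then there are schedules $\alpha,\beta$ of equal length, with more $1$s in $\alpha$ than in $\beta$, and an extension $\alpha^+$ of $\alpha$, with $[\alpha^+]=[\alpha]f$, such that $\sigma(\alpha)f$ and $\sigma(\beta)f$ agree on every test word.
\end{theorem}

It is easy to bring two runs very close together, but a network with exact weights may detect an arbitrarily small difference later. So we first find a range of time scales over which no new direction appears among the differences between histories. We then produce two runs whose difference is far smaller than those that can be created quickly. Finally, we use these quick differences to steer both runs away from all cut points.

We take $C$ large, so that $T$ is large and $S\le\log\log T$. Put $\Lambda=\lceil\log^3T\rceil$. Lemmas~\ref{lem:rasters} and~\ref{lem:cut} give two facts.
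\begin{itemize}
\item[(R)] There are at most $2^\Lambda$ rasters on $e^T$.
\item[(C)] Each neuron $z$ has a set $Q_z$ of at most $2^\Lambda$ reals such that, if two states disagree on a test word, their potentials at some $z$ are separated by a point of $Q_z$.
\end{itemize}

For a leaky neuron $z$, define the \emph{history vector} of a schedule by
\[
X_z(\alpha)=\sum_{s<|\alpha|}\gamma^{-s}\xi^{(s)}\in\Z[1/p]^m.
\]
Let $\alpha'$ and $\alpha''$ be extensions of $\alpha$ of the same length $t$. If $z$ is not reset at times $|\alpha|,\dots,t-1$ in either run, then
\begin{equation}\label{eq:pot}
v(\alpha')-v(\alpha'')=\gamma^{t-1}\,w\cdot\big(X(\alpha')-X(\alpha'')\big).
\end{equation}
With or without resets, if $t\le|\alpha|+\ell$, then
\begin{equation}\label{eq:int}
X(\alpha')-X(\alpha'')=\gamma^{-|\alpha|}p^{-\ell}\delta,\qquad\text{where }\delta\in\Z^m\text{ and }\|\delta\|_\infty\le q^{2\ell}.
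\end{equation}

All congruences below are in the ring $\Z[1/p]$. Since $\gamma^{-s}=q^s/p^s$, every extension $\alpha'$ of $\alpha$ satisfies $X(\alpha')\equiv X(\alpha)\pmod{q^{|\alpha|}}$. We say that $\varphi\in\Z^m$ \emph{splits} two schedules of length $t$ at $z$ if their values of $\varphi\cdot X_z$ differ modulo $q^t$. This is permanent: $\varphi$ then splits any extensions of the two schedules to a common length.

\subsection{First Stage: Choosing a Time Scale}
A \emph{loop} is a pair of schedules of equal length whose states agree on $e^T$. For $|\alpha|+n\le T$ and leaky $z$, let $V_z(\alpha,n)\subseteq\Q^{m_z}$ be the span of the vectors $X_z(\alpha')-X_z(\alpha'')$, over all loops whose two members extend $\alpha$ by at most $n$ symbols. Let $F(\alpha,n)$ be the set of reset neurons that fire in $\sigma(\alpha')$ for some extension $\alpha'$ of $\alpha$ by fewer than $n$ symbols. Put $K=3C_1S^2+2$.

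\begin{lemma}\label{lem:scale}
There are a schedule $\alpha_*$ and integers $d\ge\log^4T$ and $n=d^K$, with $|\alpha_*|+n\le T$, such that every extension $\alpha$ of $\alpha_*$ with $|\alpha|+d\le|\alpha_*|+n$ satisfies
\[
F(\alpha,d)=F(\alpha_*,n)\qquad\text{and}\qquad V_z(\alpha,d)=V_z(\alpha_*,n)\text{ for all leaky }z.
\]
\end{lemma}
\begin{proof}
Let $n_j=\lceil\log^4T\rceil^{K^j}$. For large $C$ we have $K^{2S+1}\le\sqrt{\log T}$, so $n_{2S+1}\le T$. Start with the empty schedule as $\alpha_*$ and with $j=2S+1$, and try $(n,d)=(n_j,n_{j-1})$.

In each required equality, the left side is contained in the right side. If one fails for some $\alpha$, replace $\alpha_*$ by $\alpha$ and $j$ by $j-1$. This strictly decreases the nonnegative integer $|F(\alpha_*,n_j)|+\sum_z\dim V_z(\alpha_*,n_j)$, which starts at no more than $2S$. So the process stops with $j\ge1$.
\end{proof}

Fix these $\alpha_*,d,n$, and write $F=F(\alpha_*,n)$ and $V_z=V_z(\alpha_*,n)$. By \eqref{eq:int}, $V_z$ has a basis of integer vectors with entries at most $q^{2d}$. Every minor of such a basis has absolute value at most
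\begin{equation}\label{eq:minor}
m!\,q^{2dm}<2^{d^2}.
\end{equation}
Call $z$ \emph{linear} if it is leaky and not in $F$. For linear $z$, equation \eqref{eq:pot} holds for any two extensions of $\alpha_*$ of equal length at most $|\alpha_*|+n$. Put
\[
\rho_z=\sup\{|w_z\cdot y|:\ y\in V_z,\ \|y\|_\infty\le1\}.
\]

\subsection{Second Stage: Two Close Runs}
Put $D=d^3$.

\begin{lemma}\label{lem:close}
There are an integer $k\ge D^2$ and extensions $\alpha,\beta$ of $\alpha_*$, of equal length at most $|\alpha_*|+n-2D$ and with more $1$s in $\alpha$ than in $\beta$, such that:
\begin{enumerate}
\item $\sigma(\alpha)$ and $\sigma(\beta)$ agree on every word of length at most $D$;
\item for every linear $z$, we have $|v_z(\alpha)-v_z(\beta)|\le\varepsilon_z$, where $\varepsilon_z=\rho_z\gamma_z^k/(1-\gamma_z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n'=n/d$. Say that two schedules \emph{diverge} if, at some leaky $z$, they are split by an integer vector orthogonal to $V_z$. Two diverging extensions of $\alpha_*$ of length at most $|\alpha_*|+n$ cannot form a loop, by the definition of $V_z$.

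Suppose that every extension of $\alpha_*$ by at most $\Lambda n'$ symbols had two diverging extensions by $n'$ symbols. Branching $\Lambda+1\le d$ times would give $2^{\Lambda+1}$ pairwise diverging extensions of $\alpha_*$, of equal length at most $|\alpha_*|+n$. By (R), two of them would form a loop, which is impossible. So there is an extension $\alpha_1$ of $\alpha_*$, with $|\alpha_1|+n'\le|\alpha_*|+n$, no two of whose extensions by $n'$ symbols diverge. Since splitting is permanent, no two shorter extensions diverge either.

Let $G=D^{C_1S^2}=n'/d$. Apply Lemma~\ref{lem:pause} to the states of the schedules $\alpha_11^i0^{G-i}$ for $1\le i\le G$. Append $0^k$ to the two schedules it selects, and call the results $\alpha$ and $\beta$, with $\alpha$ having the larger $i$. Then (1) holds. The length bound holds because $G+k+2D\le4G\le n'$. In particular, $\alpha$ and $\beta$ do not diverge.

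Fix a linear $z$ and put $t=|\alpha_1|+G$. The two runs have the same inputs and spikes during their last $k$ steps, so
\[
\Delta:=X(\alpha)-X(\beta)=\sum_{s<t}\gamma^{-s}\eta_s\qquad\text{with }\eta_s\in\{0,\pm1\}^m.
\]
By \eqref{eq:minor} and Cramer's rule, $V_z^\perp$ is spanned by integer vectors $\varphi$ with $\|\varphi\|_\infty\le2^{d^2}$. For such a $\varphi$, the number $p^t\varphi\cdot\Delta$ is an integer of absolute value at most
\[
q^t\,m2^{d^2}/(1-\gamma)<q^{t+k}.
\]
It is divisible by $q^{t+k}$, because $\alpha$ and $\beta$ do not diverge and $\gcd(p,q)=1$. So it is zero, and $\Delta\in V_z$. Finally, $\|\gamma^{t+k-1}\Delta\|_\infty\le\gamma^k/(1-\gamma)$, and (2) follows from \eqref{eq:pot}.
\end{proof}

\subsection{Third Stage: Avoiding the Cut Points}
Fix $\alpha,\beta,k$ from Lemma~\ref{lem:close}, and a linear neuron $z$ with $\rho_z>0$. An extension $\alpha'$ of $\alpha$ by exactly $D$ symbols is \emph{critical for $z$} if $v_z(\alpha')$ is within $\varepsilon_z$ of a point of $Q_z$. We first show that the critical history vectors lie on few parallel hyperplanes.

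\begin{lemma}\label{lem:flat}
There is $\varphi_z\in\Z^m$ such that $\varphi_z\cdot y=1$ for some $y\in V_z\cap\Z^m$, and $\varphi_z\cdot X_z$ takes at most $2^{2\Lambda}$ values on the extensions that are critical for $z$.
\end{lemma}
\begin{proof}
Classify the critical extensions by a nearby point of $Q_z$ and by the raster of their state on $e^T$. There are at most $2^{2\Lambda}$ classes. Two members of one class form a loop, so their vector $\delta$ from \eqref{eq:int}, with $\ell=D$, lies in $V_z$. Their potentials differ by at most $2\varepsilon_z$, so \eqref{eq:pot} gives $|w\cdot\delta|\le2q^D\varepsilon_z$. Let $W\subseteq V_z$ be the span of all these vectors $\delta$.

Suppose that $W=V_z$, and choose a basis among these vectors. By Cramer's rule, every $y\in V_z$ with $\|y\|_\infty\le1$ has coordinates of absolute value at most $m!\,q^{2Dm}$ in this basis. Hence
\[
\rho_z\le m\cdot m!\,q^{2Dm}\cdot2q^D\varepsilon_z\le2^{O(SD)}\gamma^{D^2}\rho_z<\rho_z,
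\]
a contradiction. So $W\ne V_z$.

The inclusions $W\cap\Z^m\subset V_z\cap\Z^m\subseteq\Z^m$ have torsion-free quotients. A basis of the first lattice therefore extends to one of the second, and then to one of the third. Let $\varphi_z$ be the coordinate functional of a basis vector in $V_z\setminus W$. It vanishes on $W$, so $\varphi_z\cdot X_z$ is constant on each class.
\end{proof}

The entries of $\varphi_z$ may be huge. Nevertheless, it splits schedules quickly.

\begin{lemma}\label{lem:branch}
Every extension $\alpha'$ of $\alpha$ by at most $D$ symbols has two extensions by $d^2$ symbols that $\varphi_z$ splits at $z$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:scale}, $V_z(\alpha',d)=V_z$. Choose loops extending $\alpha'$ by at most $d$ symbols whose vectors $\delta_1,\dots,\delta_r$ from \eqref{eq:int}, with $\ell=d$, form a basis of $V_z$. Let $M$ be a nonzero $r\times r$ minor of this basis.

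Take $y\in V_z\cap\Z^m$ with $\varphi_z\cdot y=1$. By Cramer's rule, $My$ is an integer combination of the $\delta_i$, so $M$ is an integer combination of the numbers $\varphi_z\cdot\delta_i$. By \eqref{eq:minor}, $0<|M|<q^{d^2}$. Hence some $\varphi_z\cdot\delta_i$ is not divisible by $q^{d^2}$.

By \eqref{eq:int}, the values of $\varphi_z\cdot X_z$ on the two members of the $i$th loop differ modulo $q^{|\alpha'|+d^2}$. Pad both with $0$s to length $|\alpha'|+d^2$. Their states agree on $e^T$, so the padding does not change the difference of their history vectors.
\end{proof}

\subsection{Wrap up}
\begin{proof}[Proof of Theorem~\ref{thm:core}]
We extend $\alpha$ step by step. First make every neuron of $F$ fire in turn. By Lemma~\ref{lem:scale}, this takes at most $Sd$ symbols.

Next, treat each linear $z$ with $\rho_z>0$ in turn. Call one of the at most $2^{2\Lambda}$ values in Lemma~\ref{lem:flat} \emph{alive} at a schedule $\alpha'$ if it is congruent to $\varphi_z\cdot X_z(\alpha')$ modulo $q^{|\alpha'|}$. A value that is not alive at $\alpha'$ is not alive at any extension. No value is alive at both extensions given by Lemma~\ref{lem:branch}, so one of them keeps at most half of the alive values. After $2\Lambda+1$ such choices, none remains.

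Altogether we have used at most $Sd+S(2\Lambda+1)d^2<D$ symbols. Pad with $0$s to obtain an extension $\alpha^+$ of $\alpha$ by exactly $D$ symbols. It is not critical for any of these neurons, since otherwise $\varphi_z\cdot X_z(\alpha^+)$ would be an alive value.

Write $[\alpha^+]=[\alpha]f$. By Lemma~\ref{lem:close}, $\sigma(\alpha)$ and $\sigma(\beta)$ agree on $f$. Compare the potentials of $\sigma(\alpha)f$ and $\sigma(\beta)f$ at a neuron $z$.
\begin{enumerate}
\item If $z$ is memoryless, they are equal.
\item If $z\in F$, they are equal, because $z$ was reset while $f$ was read.
\item If $z$ is linear and $\rho_z=0$, they are equal by Lemma~\ref{lem:close}.
\item If $z$ is linear and $\rho_z>0$, they differ by at most $\varepsilon_z$, and the first is at distance more than $\varepsilon_z$ from every point of $Q_z$.
\end{enumerate}
In no case does a point of $Q_z$ separate them. By (C), the two states agree on every test word.
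\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the readout time be $t'$, so that $T+t'\le T^{\log T}$ for large $T$. Suppose that $T\ge2^{2^{CS\log S}}$. Apply Theorem~\ref{thm:core} to the initial state, with $u=1^T$, $e=0$ and the single test word $0^{T+t'}$. The inputs $[\alpha]f$ and $[\beta]f$, followed by silence, have different numbers of spikes, all before time $T$. Yet they produce the same spikes at times $T,\dots,T+t'-1$, a contradiction. Hence $CS\log S>\log\log T$.
\end{proof}

\section{Time-Scale Invariant Languages}
A word $u$ \emph{distinguishes} words $g$ and $g'$ if exactly one of $gu$ and $g'u$ lies in $L$. Two words are \emph{equivalent} if no word distinguishes them. By the Myhill--Nerode theorem, it suffices to bound the number of equivalence classes. The idea is that two copies of the network, reading a shortest distinguishing word, must jointly keep track of their position in it.

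\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\textbf{Case (1): $L$ is pause invariant,} with pause letter $e$. Let $T$ be the least integer that exceeds $t'$ and satisfies the hypothesis of Theorem~\ref{thm:core} for size $2S$. We claim that any two inequivalent words are distinguished by a word shorter than $T$.

Otherwise, some pair $g,g'$ has a shortest distinguishing word of length at least $T$. After appending a prefix of that word to $g$ and $g'$, we may assume that it is $u=u_1\cdots u_T$. Take two copies of the network with common input neurons, and start them in the states reached after $g$ and after $g'$. Apply Theorem~\ref{thm:core} to this network of size $2S$, with the test words
\[
\tau_j=u_{j+1}\cdots u_T\,\#^{t'+1},\qquad0\le j\le T.
\]
Let $\beta$, $\alpha$ and $\alpha^+$ contain $i'<i\le j$ ones, respectively.

The word $[\alpha]f\,u_{j+1}\cdots u_T$ is $u$ with pauses inserted, so the two copies give different answers on it. The word $[\beta]f\,u_{j+1}\cdots u_T$ is $u_1\cdots u_{i'}u_{i+1}\cdots u_T$ with pauses inserted. The latter word is shorter than $u$, so here the two copies give the same answer. The answers are part of the rasters on $\tau_j$. So $\sigma(\alpha)f$ and $\sigma(\beta)f$ disagree on $\tau_j$, contradicting Theorem~\ref{thm:core}. This proves the claim, and hence that $L$ is regular.

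To count the classes, take any $(2T)^{C_1S^2}$ words and apply Lemma~\ref{lem:pause}, with $D=2T$, to the states they reach in the original network. For two of the words, $g$ and $g'$, and some $k$, we get
\[
ge^ku\in L\iff g'e^ku\in L\qquad\text{for all }u\text{ with }|u|<T.
\]
By pause invariance and the claim, $g$ and $g'$ are equivalent. So there are fewer than $(2T)^{C_1S^2}$ classes, which gives the stated bound.

\textbf{Case (2): $L$ is stretch invariant.} At most $S$ input neurons have an outgoing synapse, and letters that coincide on these neurons are interchangeable. So we may assume that there are at most $S$ input neurons and at most $2^S$ letters.

Fix $a\in\Sigma$. Add an input neuron $x_*$, silent in all old letters, and a new letter $e$ in which only $x_*$ fires. For each old input neuron $x$, add a memoryless neuron with
\[
\hat x^{(t+1)}=x^{(t)}\vee\big(x_*^{(t)}\wedge\hat x^{(t)}\big),
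\]
which fires at time $0$ exactly if $x$ fires in $a$. Let the old network read $\hat x$ in place of $x$. It then reads $a$ followed by the input, with every $e$ replaced by the letter it read last.

By stretch invariance, the new network recognizes in time $t'+1$ the words $u$ such that $au$, with all copies of $e$ deleted, lies in $L$. This language is pause invariant, and the new network has size at most $5S$. Case (1) therefore bounds the number of classes of $L$ that contain a word starting with $a$. Sum over the at most $2^S$ letters, and add one for the empty word.
\end{proof}

\section{Discussion and Future Directions}
A leaky potential is a very precise clock. This makes the length of a burst cheap to store, and it shrinks a spike counter exponentially. It does not give unbounded memory for events whose timing is irrelevant: with rational leaks and constant answer time, such tasks must be finite-state.

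The closest work on counting is that of Lynch and Wang \cite{LW19} and Hitron and Parter \cite{HP19}. Both count exactly with $O(\log T)$ memoryless neurons. Hitron and Parter also reach $O(\log\log T)$ neurons, with randomization and a constant-factor approximation. Our counter is deterministic and exact, but its weights need up to about $T$ bits of precision, and it does not tolerate noise. The idea of placing slow counter stages behind fast ones comes from hardware design \cite{Vui91}.

Recurrent networks with saturated linear units \cite{SS95} and spiking networks in continuous time \cite{Maa96} can simulate Turing machines. \v{S}\'ima \cite{Sim19} studies the nonregular languages that a single analog unit adds to a binary network. In the other direction, Casey \cite{Cas96} and Maass and Orponen \cite{MO98} derive regularity from robustness to noise. Theorem~\ref{thm:regular} derives it from a symmetry of the task, with no noise at all. It has the form of the Crane Beach property in logic, which says that definable languages with a neutral letter are regular \cite{BILST05}. G\"utig and Sompolinsky \cite{GS09} and Tallec and Ollivier \cite{TO18} obtain invariance to time warping by making the leak depend on the input. Our result shows a limit on what is possible without such a mechanism.

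Lemma~\ref{lem:rasters} is related to a polynomial bound of Lima and Ugalde \cite{LU06} for regulatory networks under an injectivity condition, and to a quadratic bound of Nguyen et al.\ \cite{NAFK25} for one neuron with constant input. The third stage of Section~\ref{sec:lower} borrows a pattern from Diophantine approximation, in which close approximations are confined to hyperplanes that are then avoided \cite{BFKRW12}.

Several questions remain. Our bounds for TSC differ by a factor of $\log\log\log T$. The impossibility proofs use the denominators of the leaks, so they do not cover irrational leaks. We also do not know whether Theorem~\ref{thm:regular} holds when the answer time grows polynomially with the input, or for neurons with several state variables, such as synaptic currents and adaptive thresholds.

\end{document}
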